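# No Algorithm Approximates the Non-Causal Capacity of Entanglement-Breaking Action-Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korenberg and Pereg introduced the quantum action-dependent channel and asked whether its capacity has a single-letter formula when the communication channel is entanglement breaking. With non-causal channel side information (CSI), we show that it does not, and that no algorithm approximates it. For every fixed rational $\varepsilon\in(0,1)$, it is undecidable whether the capacity is at most $\varepsilon$ or at least $1/\varepsilon$, given that one of the two holds. This is so even when the CSI, the transmission and the output are all classical, and only the action is quantum. The dimensions are part of the input and, as in the original model, the transmitter keeps no system entangled with her action. With causal CSI, in contrast, every entanglement-breaking channel with classical CSI and classical transmission has a single-letter capacity. The undecidability proof combines the polynomial Freiman–Ruzsa theorem with subgroup tests.

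## I. Introduction

Channels with a random parameter known to the transmitter are among the best understood models in information theory. Shannon [2] found the capacity with causal channel side information (CSI), and Gel'fand and Pinsker [3] found it with non-causal CSI. Weissman [4] allowed the transmitter to influence the parameter through a preliminary action. In each case the answer is a single-letter formula.

Korenberg and Pereg [1] introduced the quantum version of Weissman's model. Alice prepares a quantum action, receives side information, and then chooses her transmission. They derived single-letter achievable rates and a regularized formula for the non-causal capacity. They attributed the regularization to the superadditivity of the Holevo information [5], and asked for classes in which it can be removed, naming entanglement-breaking and classical-quantum channels. Entanglement-breaking channels are a natural candidate, since their Holevo information is additive [6].

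In this paper, we answer the question for entanglement-breaking channels in the negative. The counterexamples are memories. Alice writes a quantum state into the cells, and each cell then draws an independent classical parameter. Alice sees all the parameters and gives each cell a classical instruction. Each cell is measured separately, and Bob receives the classical results. We prove that no algorithm can distinguish such memories with capacity at most $\varepsilon$ from those with capacity at least $1/\varepsilon$. With causal CSI, the same memories have a single-letter capacity.

The mechanism can be seen on two systems. Index the measurement bases by pairs $(\tau,k)$. For the first system, nature picks $\tau$ and Alice picks $k$. For the second, nature picks $k$ and Alice picks $\tau$. Alice cannot know either basis when she writes. However, if she writes a maximally entangled pair, she can later make the two bases coincide, and the outcomes are then perfectly correlated.

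The pairing is fixed before the parameters are drawn. With several systems per cell, the action therefore commits Alice to a finite graph on the cells, and the parameters can be used to test that graph. We choose a test for which the existence of a passing graph is undecidable. The main task is the converse, which must recover a graph from an arbitrary entangled action that achieves even a small rate.

Section II gives the notation and Section III the model. Section IV reviews earlier work and states the results we quote. Section V presents the main results. Section VI constructs the memory, and Section VII gives the one-shot bound behind the converse. Sections VIII and IX prove the two theorems, and Section X discusses what remains open. Three lemmas are proved in the appendices.

## II. Notation and Basic Definitions

### A. Quantum States and Channels

All systems are finite dimensional, logarithms are binary, and $\|\cdot\|$ is the operator norm. A channel is *entanglement breaking* if it measures its input and prepares a state that depends on the outcome.

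### B. Weyl Operators

Let $\mathbb F$ be the field with $3^m$ elements, let $\operatorname{tr}:\mathbb F\to\mathbb F_3$ be its trace, and let $\omega=e^{2\pi i/3}$. A *port* is a system with basis $\{|u\rangle\}_{u\in\mathbb F}$. Its phase space is $V=\mathbb F^2$. Subspaces, dimensions and linear maps in phase space are always over $\mathbb F_3$. The Weyl operators satisfy

$$W(x,z)|u\rangle=\omega^{\operatorname{tr}(zu+zx/2)}|u+x\rangle,\qquad W(v)W(v')=\omega^{[v,v']/2}\,W(v+v'),$$

where $[(x,z),(x',z')]=\operatorname{tr}(zx'-z'x)$. On several ports we take tensor products and add the forms. On some ports we use the complex conjugate $\overline W$, which reverses the sign of the form there.

A subspace $X$ is *isotropic* if $X\subseteq X^\perp$, and *Lagrangian* if $X=X^\perp$. The Weyl operators of an isotropic $X$ commute. Their joint eigenprojectors are

$$Q=\frac1{|X|}\sum_{v\in X}\omega^{-y(v)}W(v),\tag{1}$$

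indexed by the linear functionals $y$ on $X$. They have rank one if $X$ is Lagrangian.

If $Q,Q'$ are eigenprojectors of isotropic $X,X'$, then

$$\|QQ'\|^2=\|QQ'Q\|\le 3^{\dim(X'\cap X^\perp)-\dim X'}.\tag{2}$$

This follows by expanding $Q'$ as in (1), since $QW(v)Q=0$ for $v\notin X^\perp$.

For a *slope* $\alpha\in\mathbb F$, let $L_\alpha=\{(x,\alpha x):x\in\mathbb F\}$. These Lagrangians intersect pairwise in $\{0\}$, and their eigenbases are the standard mutually unbiased bases [7]. *Measuring with slope $\alpha$* gives the outcome $y\in\mathbb F$ for which $W(x,\alpha x)$ has eigenvalue $\omega^{\operatorname{tr}(xy)}$. The operator $W(0,z)$ shifts the outcome by $-z$, whatever the slope.

### C. Subspaces

We use the metric $d(X,X')=\dim X+\dim X'-2\dim(X\cap X')$. For all subspaces $K,X,X'$,

$$\dim(K\cap X)+\dim(K\cap X')\le\dim\big(K\cap(X+X')\big)+\dim(K\cap X\cap X').\tag{3}$$

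## III. Action-Dependent Coding

We follow [1]. An action-dependent channel consists of an isometry $T_{G\to SS_0}$ and a channel $\mathcal N_{SA\to B}$. To send a message, Alice prepares a state on $G^n$, which passes through $T^{\otimes n}$. She then applies a message-dependent channel from $S_0^n$ to $A^n$. Bob measures the output of $\mathcal N^{\otimes n}$.

The supremum of the rates achievable with vanishing average error is $C_{\text{n-c}}$. If the marginal on $A^i$ may depend only on $S_0^i$, for every $i$, the supremum is $C_{\text{caus}}$. We call a channel use a *cell*.

**Definition 1 (Classical CSI and transmission).** The CSI and the transmission are *classical* if the following holds. First, $S=S_1S_2$ and

$$T=\sum_{\theta\in\Theta}T_\theta\otimes|\theta\rangle_{S_1}|\theta\rangle_{S_0},\qquad T_\theta:\mathcal H_G\to\mathcal H_{S_2}.$$

Second, $\mathcal N$ measures $S_1$ and $A$ in their standard bases, obtains $(\theta,a)$, and applies a channel $\mathcal N^{\theta,a}_{S_2\to B}$.

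Alice's second stage is then equivalent to drawing $a^n$ from a distribution that depends on the message and on $\theta^n$.

**Definition 2 (Measured memory).** A *measured memory* is such a channel in which $T_\theta=|\Theta|^{-1/2}\mathbb 1$ and every $\mathcal N^{\theta,a}$ is a measurement with a classical output.

In a measured memory, $\mathcal N$ is entanglement breaking, and the parameters $\theta_i$ are i.i.d. uniform and independent of the action.

*Remark 1.* If each cell receives its own state from a finite list, a measured memory is a classical action-dependent channel, and Weissman's formula applies. The only quantum resource is entanglement between the actions in different cells.

## IV. Related Work

### A. Without Environment Dependence

Elkouss and Pérez-García [8] proved that capacity is uncomputable for channels with memory. For memoryless channels, Xiao [9] proved that the quantum capacity cannot be approximated to within one qubit. A corresponding result for the classical capacity, to within one bit, is reported in [10, Sec. 7.5].

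The latter result carries over to general action-dependent channels by taking $T$ trivial. It says nothing about entanglement-breaking channels, whose ordinary classical capacity is computable [6]. Both results are also stated for a fixed additive error, whereas ours excludes constant-factor approximations too.

### B. With Environment Dependence

Quantum channels with CSI were studied by Dupuis [11] and, in the classical-quantum case, by Boche, Cai and Nötzel [12]. With actions, Korenberg and Pereg [1, Theorems 2 and 3] proved that the rates

$$\mathsf R_{\text{n-c}}=\max\,[I(VU;B)-I(V;S|U)],\qquad \mathsf R_{\text{caus}}=\max I(U;B)$$

are achievable with non-causal and causal CSI, respectively. In these formulas, $U$ and $V$ are classical variables on bounded alphabets. In the second, each value $u$ selects a pure action state and a map $\mathcal F^u_{S_0\to A}$.

### C. Results Used in the Proof

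Let $\Sigma$ be a finite nonempty set of generators. Let $\mathcal W$ be the ball of some radius in the free group on $\Sigma$, and let $\mathcal P$ be a family of subsets of $\mathcal W$. We call $(\Sigma,\mathcal W,\mathcal P)$ a *test*.

A *permutation model* assigns to each generator a permutation of one finite nonempty set. We write $iw$ for the image of a point $i$ under a word $w$, read from left to right. The point $i$ *passes* if $\{w\in\mathcal W:iw=i\}\in\mathcal P$.

**Theorem 1 (Subgroup tests [13, Theorems 7.3 and 7.4], [14, Theorem 2.31]).** There is an algorithm that maps a Turing machine to a test and a rational $\lambda>0$, with the following properties. If the machine halts, there is a permutation model in which every point passes. Otherwise, at least a fraction $\lambda$ of the points fail in every permutation model.

Here we have replaced the random challenge of [13] by the conjunction of all challenges. Xiao [9] also starts from this theorem. The random names, proper colouring and overlapping local tables used below appear in [9] as well. Our channel and converse are different.

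For a set $Z$ in an abelian group, let $\operatorname{En}(Z)$ be the number of solutions of $z_1+z_2=z_3+z_4$ in $Z$. The next statement combines the Balog–Szemerédi–Gowers theorem [15, Sec. 2.5] with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [16].

**Theorem 2 (Large additive energy).** There is an absolute constant $c_0$ such that the following holds. If a nonempty $Z\subseteq\mathbb F_3^k$ has $\operatorname{En}(Z)\ge|Z|^3/\kappa$, with $\kappa\ge2$, then some affine subspace $H$ satisfies $|H|\le|Z|$ and $|Z\cap H|\ge\kappa^{-c_0}|Z|$.

This combination has been used before to test stabilizer states [17], [18].

**Theorem 3 (Linearity test [19]).** For every $f:\mathbb F_2^k\to\mathbb F_2$, some linear function differs from $f$ on at most a fraction $\Pr_{x,y}[f(x)+f(y)\ne f(x+y)]$ of the inputs.

## V. Main Results

**Theorem 4 (Non-causal CSI).** There is an algorithm that takes a Turing machine and a rational $\varepsilon\in(0,1)$, and outputs a measured memory with algebraic matrix entries, such that

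$$C_{\text{n-c}}\ge 1/\varepsilon\quad\text{if the machine halts},\qquad C_{\text{n-c}}\le\varepsilon\quad\text{otherwise}.$$

The dimensions of the memory depend on the machine and on $\varepsilon$. The proof is given in Section VIII.

*Remark 2.* It follows that, for any constant $c\ge1$, no algorithm returns a number between $C_{\text{n-c}}/c-c$ and $cC_{\text{n-c}}+c$ for every measured memory. A finite-letter entropic formula with computably bounded auxiliary systems can be evaluated to any precision. Hence no such formula gives the capacity for this class, even up to a constant factor.

**Theorem 5 (Causal CSI).** If $\mathcal N$ is entanglement breaking, and the CSI and the transmission are classical, then $C_{\text{caus}}=\mathsf R_{\text{caus}}$.

The proof is given in Section IX.

**Corollary 6.** For every integer $k\ge1$ and rational $\varepsilon\in(0,1)$, there is a measured memory with

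$$C_{\text{caus}}\le\varepsilon,\qquad \tfrac1k\mathsf R_{\text{n-c}}(\mathcal N^{\otimes k}\circ T^{\otimes k})\le\varepsilon,\qquad C_{\text{n-c}}\ge1/\varepsilon.$$

*Proof.* Let $f$ be the larger of the first two quantities. Then $f\le C_{\text{n-c}}$. By Theorem 5, both quantities are entropic maxima over explicit compact sets, so $f$ is computable. Apply Theorem 4 with $\varepsilon/2$. Every non-halting machine gives $f\le\varepsilon/2$. If every halting machine gave $f>\varepsilon$, halting would be decidable. ∎

*Remark 3.* The second part of [1, Theorem 3] identifies $C_{\text{caus}}$ with $\lim_k\frac1k\mathsf R_{\text{caus}}(\mathcal N^{\otimes k}\circ T^{\otimes k})$. In the $k$-letter expression, $\mathcal F^u$ acts jointly on $S_0^k$. Every non-causal code is therefore admissible, and the limit equals $C_{\text{n-c}}$. By Corollary 6, that identity needs a causality restriction on the maps. We use only the first part of that theorem.

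## VI. A Memory With Jointly Selected Measurements

Fix a machine and its test from Theorem 1. Put $r=|\Sigma|$ and $b=|\mathcal W|$. For a large integer $t$, set

$$\ell=t^3,\qquad m=t^4,\qquad m_0=m-(2b+6)\ell .$$

Throughout, "large" means above a bound computable from the test. In particular, $m_0\ge m/2\ge\ell$. The constants in $O(\cdot)$ are also computable from the test. They do not depend on $t$, the blocklength or the code.

### A. Charts and Labels

A *chart* is a map $\xi:\mathcal W\to\mathbb F_3^\ell\times\{1,\dots,b\}$ such that

$$\{w:\xi(w)=\xi(1)\}\in\mathcal P.$$

The two components of $\xi(w)$ are a *name* and a *colour*. They represent a claim about the cell reached by following $w$. If no chart exists, then no point can pass, the machine does not halt, and we output a memory with constant output.

For $g\in\Sigma$, let $\mathcal W_g=\{w\in\mathcal W:gw\in\mathcal W\}$. A *view* is a generator $g$ together with a map $\mathcal W_g\to\mathbb F_3^\ell\times\{1,\dots,b\}$. A chart has an *outgoing view* $(g,\,w\mapsto\xi(gw))$ and an *incoming view* $(g,\,w\mapsto\xi(w))$.

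A *label* consists of a *tag* in $\mathbb F_3^{m_0}$, a *key* in $\mathbb F_3^\ell$, and a view. For large $t$, there are at most $3^{m_0+(b+2)\ell}$ labels.

**Lemma 7 (Choice of slopes).** For large $t$, there is a set $\mathcal L\subseteq\mathbb F$ of size $3^{m_0+(b+2)\ell}$ with the following property. For every linear bijection $\varphi$ of $V$, fewer than $3^{m_0-\ell}$ elements $\alpha\in\mathcal L$ satisfy

$$\dim(\varphi L_\alpha\cap L_\beta)>m/2\quad\text{for some }\beta\in\mathcal L\setminus\{\alpha\}.\tag{4}$$

The proof is in Appendix A. We find such a set by exhaustive search, and assign distinct slopes from $\mathcal L$ to the labels.

### B. The Channel

The action system of a cell consists of $2r$ ports: a *source* and a *sink* for each $g\in\Sigma$. Sources use the operators $W$, and sinks use $\overline W$.

The parameter of a cell consists of a name $\nu\in\mathbb F_3^\ell$, a tag for each source, and a key for each sink. These are independent and uniform. Alice's transmission consists of a chart, a key for each source, and a tag for each sink.

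The cell operates as follows.

1. It adds a common constant to all names in the chart, so that the name in $\xi(1)$ becomes $\nu$. The result is again a chart, which we call the chart of the cell.
2. It labels each source by its tag, its key and the corresponding outgoing view. It labels each sink in the same way, using the incoming view.
3. It measures each port with the slope of its label, and obtains $Y\in\mathbb F^{2r}$.
4. It draws a uniformly random linear map $h:\mathbb F^{2r}\to\mathbb F_3^{r(m+t)}$ and outputs $(h,hY)$.

This is a measured memory with algebraic entries. Step 4 makes the output nearly useless unless the outcomes on some set of cells have at most about half of their maximal entropy.

## VII. One-Shot Bound

Consider $n\ge1$ cells. Let $\mathrm{Src}$ and $\mathrm{Snk}$ be the sets of sources and sinks, each of size $N=rn$. Put $D=mN$, so that the total phase space has dimension $4D$. For a set $E$ of ports, $V^E$ is the subspace supported on $E$.

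Fix a *response*, that is, a map from parameter sequences to transmission sequences. We call a parameter sequence a *run* and denote it simply by $\theta$. A run determines a slope $\alpha_e$ at every port $e$, and hence a Lagrangian $L_\theta=\bigoplus_eL_{\alpha_e}$.

### A. Operator Bound

**Proposition 8.** Suppose that the machine does not halt and $t$ is large. Fix any $n\ge1$ and any response. For each run, let $\Pi_\theta$ be the projector onto a set of at most $3^{D+2tN}$ outcomes of the measurement of $L_\theta$. Then

$$\|\mathbb E_\theta\Pi_\theta\|\le3^{-tN}.\tag{5}$$

Two runs *agree* at a port if they give it the same label. Each label contains at least $\ell$ uniform trits chosen by nature, independently across ports. Hence a random run agrees with a fixed run at $j$ or more ports with probability at most

$$4^N3^{-\ell j}.\tag{6}$$

Call a set of runs *dense* if its probability is at least $3^{-O(t^2N)}$. By (6), a dense set contains a run that agrees with each of two prescribed runs at only $O(N/t)$ ports.

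The proof uses two lemmas, proved in Appendices B and C.

**Lemma 9 (Linear structure).** If (5) fails, there are a Lagrangian $K$ and a dense set $\mathcal R$ of runs such that

$$\dim(K\cap L_\theta)\ge D-O(t^3N)\qquad\text{for all }\theta\in\mathcal R.\tag{7}$$

**Lemma 10 (Pairing).** Suppose that a Lagrangian $K$ and a dense set $\mathcal R$ satisfy (7). Then there are a bijection $\pi:\mathrm{Src}\to\mathrm{Snk}$ and linear bijections $\varphi_e$ of $V$ such that, in every run of $\mathcal R$, all but $O(N/t)$ sources $e$ satisfy

$$\dim(\varphi_eL_{\alpha_e}\cap L_{\alpha_{\pi(e)}})>m/2.\tag{8}$$

### B. Proof of Proposition 8

Suppose that (5) fails, and take $\mathcal R$, $\pi$ and $\varphi_e$ from the lemmas. Whenever $\pi$ maps the $g$-source of cell $i$ to the $g$-sink of cell $i'$, put $ig=i'$. Extend these partial injections to permutations of the cells. The resulting permutation model does not depend on the run.

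We first choose a typical run in $\mathcal R$. Call a source $e$ *unlucky* if its tag is the tag of a label whose slope satisfies (4) for $\varphi_e$. These events are independent, and each has probability at most $3^{-\ell}$. Thus $j$ or more sources are unlucky with probability at most $2^N3^{-\ell j}$.

Call distinct cells $i$ and $iw$, with $w\in\mathcal W$, *neighbours*. Call a cell *unlucky* if it has the same name as a lower-numbered neighbour. Exposing the names in order shows that $j$ or more cells are unlucky with probability at most $2^n(b3^{-\ell})^j$.

Since $\mathcal R$ is dense, it contains a run with $O(N/t)$ unlucky sources and cells. Fix this run, and let $\xi_i$ be the chart of cell $i$.

A source that satisfies (8) and is not unlucky has the same slope as $\pi(e)$. The two ports therefore have the same view, including its generator. Hence all but $O(N/t)$ edges $(i,g)$ satisfy

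$$\xi_i(gw)=\xi_{ig}(w)\qquad\text{for all }w\in\mathcal W_g.\tag{9}$$

Discard every cell from which a word of $\mathcal W$ traverses, in either direction, an edge violating (9). Also discard every unlucky cell and its neighbours. This removes $O(n/t)$ cells.

For a remaining cell $i$, applying (9) one letter at a time gives $\xi_i(w)=\xi_{iw}(1)$ for all $w\in\mathcal W$. The name in $\xi_{iw}(1)$ is $\nu_{iw}$, which differs from $\nu_i$ unless $iw=i$. Therefore

$$\{w:iw=i\}=\{w:\xi_i(w)=\xi_i(1)\}\in\mathcal P.$$

Only a fraction $O(1/t)$ of the points fail. For large $t$, this is less than $\lambda$, contradicting Theorem 1. ∎

## VIII. Proof of Theorem 4

### A. Achievability Proof

Suppose that the machine halts. Take a permutation model on $n$ points in which every point passes, and identify the points with cells. Each cell has fewer than $b$ neighbours. Hence there is a colouring $\chi$ with $b$ colours in which neighbours differ.

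Alice writes the state $3^{-m/2}\sum_u|u,u\rangle$ into the $g$-source of $i$ and the $g$-sink of $ig$, for every $i$ and $g$. She then applies Weyl operators that shift the outcomes by a vector $z\in\mathbb F^{2N}$.

After seeing the parameters, she transmits the charts $\xi_i(w)=(\nu_{iw},\chi_{iw})$. These are valid, because $\xi_i(w)=\xi_i(1)$ exactly when $iw=i$. She gives each source the key of its partner, and each sink the tag of its partner. Partners now have equal labels.

The maximally entangled state is fixed by every $W(v)\otimes\overline{W(v)}$. Before the shift, the outcomes of two partners therefore sum to zero. Given $z$, the vector $Y^n$ lies in an affine subspace of dimension $D$ that does not depend on the parameters. If $z$ is uniform, then so is $Y^n$.

The expected size of $\ker h^{\mathsf T}$ is at most $2$, so $\mathbb E\operatorname{rank}h\ge r(m+t)-1$. Hence

$$I(z;B^n)\ge\big[n(r(m+t)-1)-D\big]\log3\ge n(t-1).$$

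Shannon's theorem, applied to the classical channel $z\mapsto B^n$, gives $C_{\text{n-c}}\ge t-1$.

### B. Converse Proof

Suppose that the machine does not halt, and consider any code of length $n$ with a uniform message $M$. Condition on the message and on the private randomness of Alice's second stage. This fixes an action state and a response. Write $hY=(h_iY_i)_{i\le n}$. The maps $h_i$ are independent of the message, so $I(M;B^n)$ is at most the average of

$$\Delta=nr(m+t)\log3-H(hY\mid h,\theta).$$

For a set $I$ of cells, let $P_I$ be the law of $Y_I$ given $\theta$. If two outcome sequences coincide exactly on $I$, their images under $h$ coincide with probability $3^{-r(m+t)(n-|I|)}$. Jensen's inequality over $h$ gives

$$\Delta\le\mathbb E\log\sum_IX_I,\qquad X_I=3^{r(m+t)|I|}P_I(Y_I).$$

Call a nonempty $I$ *heavy* if $X_I>3^{-rt|I|}$. This means that $Y_I$ lies in a set, determined by $\theta$, of size at most $3^{r(m+2t)|I|}$. Fix the parameters outside $I$ and apply Proposition 8 to the cells of $I$. Since the action state does not depend on $\theta$,

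$$\Pr[I\text{ is heavy}]\le3^{-rt|I|}.\tag{10}$$

We always have $X_I\le3^{2rm|I|}$. Thus

$$\sum_IX_I\le(1+3^{-t})^n\Big(1+\sum_{I\text{ heavy}}3^{2rm|I|}\Big).$$

Let $\beta=1/(4t^3)$, so that $2m\beta=t/2$. By subadditivity of $x\mapsto x^\beta$, Jensen's inequality and (10),

$$\mathbb E\log\Big(1+\sum_{I\text{ heavy}}3^{2rm|I|}\Big)\le\frac1\beta\log\sum_I3^{-rt|I|/2}\le4t^3n\log(1+3^{-t/2}).$$

Fano's inequality now yields

$$C_{\text{n-c}}\le(1+4t^3)\log(1+3^{-t/2}).$$

The algorithm chooses a large $t$ for which this bound is at most $\varepsilon$ and $t-1\ge1/\varepsilon$. ∎

## IX. Proof of Theorem 5

Achievability is the first part of [1, Theorem 3]. The converse combines the arguments of Shannon [2] and Shor [6].

Realize each $\mathcal N^{\theta,a}$ as a measurement with outcome $y$, followed by a state preparation. Let $U_i=(M,\theta^{i-1},a^{i-1},y^{i-1})$. The systems $B^{i-1}$ can be prepared from $U_i$, so data processing gives

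$$I(M;B^n)\le\sum_i\big[H(B_i)-H(B_i\mid M,B^{i-1})\big]\le\sum_iI(U_i;B_i).$$

By causality, $U_i$ can be generated without acting on $G_i$. Given $U_i=u$, the system $G_i$ is in some state $\rho^u$, and $a_i$ is drawn from a kernel $p(a\mid\theta_i,u)$. The output state is therefore

$$\sum_{\theta,a}p(a\mid\theta,u)\,\mathcal N^{\theta,a}(T_\theta\rho^uT_\theta^\dagger).$$

Decompose each $\rho^u$ into pure states and append the index to $U_i$. This cannot decrease $I(U_i;B_i)$, and it gives an ensemble admissible in $\mathsf R_{\text{caus}}$. Hence $I(M;B^n)\le n\mathsf R_{\text{caus}}$, and Fano's inequality completes the proof. ∎

## X. Summary and Discussion

### A. Summary

Additivity of the Holevo information does not make action-dependent capacity tractable. For measured memories, the causal capacity has a single-letter formula. With non-causal CSI, Alice can coordinate the measurements on cells that she entangled earlier. No algorithm can then tell whether the capacity is nearly zero or very large.

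### B. Open Problems

Three cases are not covered.

1. Our environment stores a quantum state. We do not settle the non-causal question of [1] for classical-quantum channels in which both $S$ and $A$ are classical.
2. Our converse does not apply if Alice keeps a system entangled with her action, or shares entanglement with Bob.
3. Theorem 4 concerns a family of growing dimension. It does not exhibit a single measured memory whose capacity is a noncomputable number.

## Appendix A: Proof of Lemma 7

Choose $\mathcal L$ uniformly among the sets of the stated size. Its density in $\mathbb F$ is $\delta=3^{-(b+4)\ell}$.

Fix $\varphi$, and draw an arrow $\alpha\to\beta$ if $\alpha\ne\beta$ and $\dim(\varphi L_\alpha\cap L_\beta)>m/2$. The spaces $L_\beta$ intersect pairwise trivially, and so do the spaces $\varphi L_\alpha$. Each slope therefore has at most one outgoing and one incoming arrow.

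Let $k=3^{m_0-\ell-1}$. If $3k$ arrows lie within $\mathcal L$, then $k$ of them are vertex-disjoint. The probability of this is at most

$$\binom{3^m}{k}\delta^{2k}\le\Big(\frac{e\,3^m\delta^2}{k}\Big)^k=(e\,3^{1-\ell})^k\le2^{-k}.$$

There are at most $3^{4m^2}$ maps $\varphi$, and $3^{4m^2}2^{-k}<1$ for large $t$. ∎

## Appendix B: Proof of Lemma 9

**Step 1: An uncertainty inequality.** Let two runs $\theta,\theta'$ agree at $j$ ports. Let $\Pi,\Pi'$ project onto outcome sets $Z,Z'$ of their respective measurements. We claim that

$$\|\Pi\Pi'\|^8\le3^{-6D}\,(3^{mj}|Z'|)^3\operatorname{En}(Z).\tag{11}$$

Suppose first that $j=0$. By (1),

$$\Pi=3^{-2D}\sum_{v\in L_\theta}\hat Z(v)W(v),\qquad \hat Z(v)=\sum_{y\in Z}\omega^{-y(v)},$$

and $\sum_v|\hat Z(v)|^4=3^{2D}\operatorname{En}(Z)$. Since $L_\theta\cap L_{\theta'}=\{0\}$, these $W(v)$ permute the eigenbasis of $L_{\theta'}$ simply transitively, up to phases. In that basis, the entries in each row of $\Pi$ have moduli $3^{-2D}|\hat Z(v)|$, one for each $v$. Cauchy–Schwarz in each row gives

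$$\|\Pi\Pi'\|^4\le\operatorname{Tr}\big[(\Pi'\Pi\Pi')^2\big]\le|Z'|^{3/2}\,3^{-3D}\operatorname{En}(Z)^{1/2}.$$

For general $j$, enlarge $Z'$ by allowing arbitrary outcomes at the $j$ ports. Its size grows by a factor of at most $3^{mj}$. The new projector dominates $\Pi'$ and acts as the identity on those ports. We may therefore change its slopes there and apply the first case.

**Step 2: Reduction to affine sets.** Let $\kappa=3^{56t^2N}$. For each run, start with the outcome set $Z$ of $\Pi_\theta$. As long as $\operatorname{En}(Z)\ge3^{3D}/\kappa$, we have

$$\operatorname{En}(Z)\ge|Z|^3/\kappa^2,\qquad |Z|\ge3^D/\kappa.$$

Apply Theorem 2 and remove the resulting affine subspace from $Z$. This process ends after at most $\kappa^{2c_0+2}$ steps. Let $\Pi^\circ_\theta$ project onto the remainder. Then

$$\Pi_\theta\le\Pi_\theta^\circ+\sum_iQ_{\theta,i},\tag{12}$$

where each $Q_{\theta,i}$ projects onto an affine set of at most $3^{D+2tN}$ outcomes. Pad the sums with arbitrary such projectors so that they have equal length.

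By (6), two independent runs agree at more than $6N/t^2$ ports with probability at most $3^{-4tN}$. For all other pairs, (11) gives $\|\Pi^\circ_\theta\Pi^\circ_{\theta'}\|^8\le3^{24t^2N}/\kappa$. Hence

$$\|\mathbb E\Pi^\circ_\theta\|^2\le\mathbb E\|\Pi_\theta^\circ\Pi_{\theta'}^\circ\|\le2\cdot3^{-4tN},$$

so $\|\mathbb E\Pi_\theta^\circ\|\le\frac12\,3^{-tN}$.

Since (5) fails, (12) yields an index $i$ for which $Q_\theta=Q_{\theta,i}$ satisfies

$$\mu:=\|\bar Q\|\ge3^{-O(t^2N)},\qquad\bar Q=\mathbb EQ_\theta .$$

Each $Q_\theta$ is an eigenprojector of a subspace $X_\theta\subseteq L_\theta$ with $\dim X_\theta\ge D-2tN$.

**Step 3: A common Lagrangian.** For independent runs $\theta_0,\theta_1$, we have $\mathbb E\|\bar QQ_{\theta_0}Q_{\theta_1}\|\ge\|\bar Q^3\|=\mu^3$. The norm is thus at least $\mu^3/2$ with probability at least $\mu^3/2$. By (6), we can fix such a pair that agrees at only $O(N/t)$ ports.

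Consider the isotropic subspace

$$X=X_{\theta_0}+(X_{\theta_1}\cap X_{\theta_0}^\perp).$$

By (2), the second summand has dimension at least $D-O(t^2N)$. The two summands intersect within $L_{\theta_0}\cap L_{\theta_1}$, which has dimension $O(t^3N)$. Hence $\dim X\ge2D-O(t^3N)$.

The Weyl operators of $X$ act as scalars on the range of $Q_{\theta_0}Q_{\theta_1}$. Let $Q$ be the corresponding eigenprojector of $X$. Then

$$\mathbb E\|Q_\theta Q\|\ge\|\bar QQ\|\ge\mu^3/2.$$

So the set $\mathcal R$ of runs with $\|Q_\theta Q\|\ge\mu^3/4$ is dense. For these runs, (2) gives $\dim(X_\theta\cap X^\perp)\ge D-O(t^2N)$. Any Lagrangian $K\supseteq X$ has codimension $O(t^3N)$ in $X^\perp$, and therefore satisfies (7). ∎

## Appendix C: Proof of Lemma 10

In this appendix, $\eta$ denotes any quantity that is $O(t^3N)$. Altering $O(N/t)$ ports changes dimensions and distances by at most $\eta$.

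**Step 1: $K$ nearly avoids the sources and the sinks.** Let $v\in K$ have support exactly $U\subseteq\mathrm{Src}$. The event $v\in L_\theta$ determines the slopes on $U$, and hence the tags. Its probability is at most $3^{-m_0|U|}$. By isotropy, there are at most $3^{m|U|}$ such vectors. Thus

$$\mathbb E\,|K\cap L_\theta\cap V^{\mathrm{Src}}|\le(1+3^{m-m_0})^N\le3^\eta.$$

By Markov's inequality, $\dim(K\cap L_\theta\cap V^{\mathrm{Src}})\le\eta$ on a dense subset of $\mathcal R$. For such a run, (7) shows that the projection of $K\cap L_\theta$ to the sinks has dimension at least $D-\eta$. Take two such runs that agree at $O(N/t)$ ports. It follows that the projection of $K$ to the sinks has dimension at least $2D-\eta$.

The kernel of this projection is $K\cap V^{\mathrm{Src}}$, and its image is orthogonal to $K\cap V^{\mathrm{Snk}}$. Both intersections therefore have dimension at most $\eta$.

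Call $X=X_1\oplus X_2$ *split* if $X_1\subseteq V^{\mathrm{Src}}$ and $X_2\subseteq V^{\mathrm{Snk}}$. Projecting to either summand gives, for every split $X$,

$$\dim(K\cap X)\le\min(\dim X_1,\dim X_2)+\eta.\tag{13}$$

**Step 2: Agreement sets give approximate symmetries.** Call a split $X$ *tight* if $\dim(K\cap X)\ge\frac12\dim X-\eta$. By (3) and (13), the sum and the intersection of two tight subspaces are tight. We use this a bounded number of times.

Let $\theta,\theta'\in\mathcal R$ agree exactly on a set $E$ of ports. Choose $\theta_1,\theta_2\in\mathcal R$ so that $\theta,\theta_1,\theta_2$ agree pairwise at $O(N/t)$ ports. Put $X=L_\theta\cap L_{\theta'}$. The subspace

$$X+\big((X+L_{\theta_1})\cap L_{\theta_2}\big)$$

is tight by (7). Apart from the exceptional ports, its component is $V$ at a port in $E$ and $\{0\}$ at any other port. Hence $\dim(K\cap V^E)\ge m|E|-\eta$.

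The projection of $K$ to $E$ is orthogonal to $K\cap V^E$, so its dimension is at most $m|E|+\eta$. Thus $\dim(K\cap V^{E^c})\ge m|E^c|-\eta$ as well.

Let $\sigma_E$ multiply the coordinates in $E$ by $-1$. Since the characteristic is odd,

$$K\cap\sigma_EK=(K\cap V^E)\oplus(K\cap V^{E^c}).\tag{14}$$

We conclude that $d(K,\sigma_EK)\le\eta$.

Conversely, for any set $E$ of ports, applying (13) to both terms in (14) shows that

$$d(K,\sigma_EK)\le\eta\quad\Longrightarrow\quad\big||E\cap\mathrm{Src}|-|E\cap\mathrm{Snk}|\big|=O(N/t).\tag{15}$$

**Step 3: Every set of sources occurs.** Fix $U\subseteq\mathrm{Src}$, and partition $\mathcal R$ by the labels on $U$. There are at most $3^{m|U|}$ classes. All runs in the largest class have the same tags on $U$. Conditioned on these tags, that class has probability at least $3^{-\eta}$.

Under the same conditioning, a run agrees with a fixed member of the class at $j$ or more further sources with probability at most $2^N3^{-m_0j}$. Some two members therefore agree on $U$ and on only $O(N/t)$ other sources. By Step 2, there is a set $F(U)\subseteq\mathrm{Snk}$ with

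$$d(K,\sigma_{U\cup F(U)}K)\le\eta.$$

For any $U,U'$, compose the three sign changes belonging to $U$, $U'$ and $U\triangle U'$. The result involves only sinks, and it moves $K$ by at most $\eta$. By (15),

$$|F(U)\triangle F(U')\triangle F(U\triangle U')|=O(N/t).$$

Apply Theorem 3 to the indicator of $j\in F(U)$, for each sink $j$. This gives sets $J_j\subseteq\mathrm{Src}$ such that $F^*(U)=\{j:|J_j\cap U|\text{ is odd}\}$ satisfies $\mathbb E_U|F(U)\triangle F^*(U)|=O(N/t)$. The maps $\sigma_{U\cup F^*(U)}$ form a group $\Gamma$, and

$$\mathbb E_{\sigma\in\Gamma}\,d(K,\sigma K)\le\eta.$$

**Step 4: An exactly invariant subspace.** Almost invariant subspaces are known to be close to invariant ones [20], [21]. We include a short submodularity argument for the bound we need, without claiming it as new.

Let $f(X)=\mathbb E_{\sigma\in\Gamma}\,d(X,\sigma K)$. By (3),

$$f(X+X')+f(X\cap X')\le f(X)+f(X').$$

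The sum of two minimizers of $f$ is thus a minimizer, so there is a unique largest minimizer $K^*$. Since $f$ is $\Gamma$-invariant, so is $K^*$. Consequently

$$d(K^*,K)=f(K^*)\le f(K)\le\eta.$$

In particular, (7) and (13) hold for $K^*$.

**Step 5: The pairing.** The order of $\Gamma$ is prime to $3$, so $K^*$ is the direct sum of its parts in the joint eigenspaces of $\Gamma$. These eigenspaces partition the ports into classes. Each source $e$ has the class $\{e\}\cup\{j:J_j=\{e\}\}$, and all other classes contain only sinks.

Let $E_0$ be the set of sources that are alone in their class. Then $\sigma_{E_0}$ preserves $K^*$, so $|E_0|=O(N/t)$ by (15). There are only $N$ sinks, so at most $|E_0|$ of the source classes contain two or more sinks. Hence all but $O(N/t)$ ports lie in two-element classes $\{e,\pi(e)\}$.

Let $K_e$ be the part of $K^*$ in such a class. Inside $K_e$, choose a complement of

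$$(K_e\cap V^{\{e\}})\oplus(K_e\cap V^{\{\pi(e)\}}).$$

This complement meets neither port's phase space, so it lies in the graph of a linear bijection $\varphi_e$. By (13), the codimensions of these complements sum to at most $\eta$.

Extend $\pi$ to a bijection and choose the remaining $\varphi_e$ arbitrarily. Both $K^*$ and $L_\theta$ are direct sums over the classes. Thus (7) gives, for every run in $\mathcal R$,

$$\sum_{e\in\mathrm{Src}}\dim(\varphi_eL_{\alpha_e}\cap L_{\alpha_{\pi(e)}})\ge mN-\eta .$$

Each term is at most $m$. Hence at most $2\eta/m=O(N/t)$ terms are $m/2$ or less. ∎
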